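# On the necessity of descent conditions for quasi-equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which bifunctions $f$ make the quasi-equilibrium problem for $f(x,y)+\mu(y)-\mu(x)$ solvable for every continuous $\mu$, convex or not. The space is compact metric and the constraint map is lower semicontinuous. For bounded upper semicontinuous scalar $f$, this happens exactly when the sums of $f$ along feasible sequences from some point are bounded from below. Thus the condition behind the threshold descent method of Bianchi, Konnov and Pini, imposed at one starting point, is also necessary.

Our main result is the vector counterpart, for continuous $f$ and resolvable constraint maps, such as those with convex non-singleton values. Weak solutions exist for every continuous vector $\mu$ if and only if one fixed weighted sum of the components of $f$ satisfies the same condition.

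Finally, suppose that all short moves are feasible and $f$ vanishes on the diagonal, with $f$ smooth on a convex subset of $\mathbb R^n$ in the vector case. Then a generic $\mu$ gives no solution, unless some weighted sum is cyclically antimonotone on an open set.

**Key words:** Quasi-equilibrium problems; threshold descent method; necessary and sufficient conditions; scalarization; cyclic antimonotonicity

**MSC:** 90C33, 90C29, 49J40, 65K05

## 1 Introduction

In a quasi-equilibrium problem one looks for a state that cannot be improved by any of the moves it makes available. The classical existence theory relies on convexity. Without convexity, the results typically rely on a condition that prevents an endless descent. This may be the triangle inequality (see [1, 5], and [2] for vector problems), cyclic antimonotonicity [7, 10], or an ordinal condition on cycles [9, 13, 15].

In the recent paper [3], Bianchi, Konnov and Pini extended the threshold descent method of [14] to bifunctions $f(x,y)+\mu(y)-\mu(x)$ on metric spaces with moving constraints. Besides continuity and coercivity, they require that the sums of $f$ along feasible sequences be bounded from below (condition (C1)). In the vector case a condition of this kind is placed on one component. All these conditions are sufficient ones, and it is natural to ask how much of the nonconvex theory lies outside the reach of descent.

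In this paper we answer this question on compact spaces with lower semicontinuous constraint maps, for statements that hold for all continuous $\mu$.

- In the scalar case, solvability for all $\mu$ is equivalent to (C1) at one starting point. We also compute the smallest oscillation of $\mu$ needed to destroy all solutions (Theorem 1).
- In the vector case, for resolvable constraint maps, it is equivalent to the same condition for a single weighted sum of the components (Theorem 3). So linear scalarization, which usually loses solutions of nonconvex problems, loses no existence theorem of this type. This can fail without resolvability. The result comes from a theorem of the alternative for arbitrary open sets of improving outcomes (Theorem 2).
- When all short moves are feasible and $f$ vanishes on the diagonal, solvability on a nonmeagre set of functions $\mu$ already forces local cyclic antimonotonicity (Theorems 4 and 5). The vector version needs smooth data on a convex set.

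In each case where solutions exist for all $\mu$, the threshold descent method finds them from a suitable starting point.

The sufficiency parts are adaptations of [3]; the contribution lies in the converses. Our scalar construction is related to discrete weak KAM theory [18] and to the minimal credit in energy games [6], and the depth we use is modelled on that of simulated annealing [12]. In the vector case we use Blackwell's steering argument [4]. That argument needs memory, as is known for games with several resources [8], whereas a perturbation $\mu$ depends on the current state only. The main step of our proof stores the memory in the oscillations of $\mu$. A necessity theorem in the same spirit, for cost sharing games, is given in [11].

Section 2 recalls the method. Section 3 contains the characterizations in the scalar and vector cases. Generic solvability is studied in Section 4, and relative optimization problems in Section 5.

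## 2 The threshold descent method

Throughout, $(X,d)$ is a nonempty compact metric space and $D:X\rightrightarrows X$ satisfies $x\in D(x)$ for all $x$. We assume that $D$ is lower semicontinuous, i.e., $\{x: D(x)\cap U\neq\emptyset\}$ is open for every open set $U$. Open and closed balls are denoted by $B(y,r)$ and $\overline B(y,r)$. We write $\|\cdot\|_\infty$ for the supremum norm and $\operatorname{osc}\mu=\max\mu-\min\mu$.

Given $F:X\times X\to\mathbb R$, we consider the problem

$$\text{find } x\in X:\quad F(x,y)\ge 0\quad \forall y\in D(x). \tag{QEP}$$

A sequence $\{z_k\}$ is *feasible* if $z_{k+1}\in D(z_k)$ for all $k$. A finite sequence $z_0,\dots,z_N$ with $N\geq1$ and $z_N=z_0$ is a *cycle*.

**Method (TDM)** [3]. Fix $z_0=x_0$ and thresholds $\delta_l\searrow0$. At stage $l$, as long as the current point $z_k$ admits some $z_{k+1}\in D(z_k)$ with $F(z_k,z_{k+1})<-\delta_l$, move to any such point. When there is none, set $x_l=z_k$ and pass to stage $l+1$.

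We say that (TDM) *succeeds from* $x_0$ if, for all choices of thresholds and moves, every stage is finite and every limit point of $\{x_l\}$ solves (QEP). By compactness, (QEP) then has a solution.

**Lemma 1.** If $O\subseteq X\times X$ is open, then $\{x:\ (x,y)\in O \text{ for some } y\in D(x)\}$ is open.

*Proof.* Let $(x,y)\in O$ with $y\in D(x)$, and take an open neighbourhood $U\times V\subseteq O$ of $(x,y)$. The set $\{x'\in U: D(x')\cap V\ne\emptyset\}$ is an open neighbourhood of $x$ contained in the given set. □

The next lemma is the compact version of Lemmas 1 and 2 in [3].

**Lemma 2.** Let $F$ be upper semicontinuous. If all stages of every run from $x_0$ are finite, then (TDM) succeeds from $x_0$. This is the case if the sums $\sum_{k<N}F(z_k,z_{k+1})$ are bounded from below along each run.

*Proof.* An infinite stage would drive the sums to $-\infty$. Let $\bar x$ be a limit point of $\{x_l\}$, and suppose that $F(\bar x,y)<-\delta<0$ for some $y\in D(\bar x)$. By Lemma 1, every point near $\bar x$ has a feasible move with $F<-\delta$. This is impossible, since $F(x_l,\cdot)\ge-\delta_l$ on $D(x_l)$. □

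The same use of Lemma 1, together with compactness, gives the following fact for upper semicontinuous $F$. If (QEP) has no solution, then there is $\delta>0$ such that every point has a feasible move with $F<-\delta$. Hence unsolvability is preserved under small uniform perturbations of $F$.

**Definition 1.** A bifunction $f:X\times X\to\mathbb R$ is said

- to satisfy **(C1)** *at* $x_0$ if $\inf_N\sum_{k<N}f(z_k,z_{k+1})>-\infty$ for every infinite feasible sequence with $z_0=x_0$;
- to satisfy **(C0)** *at* $x_0$ if $\sum_{k<N}f(z_k,z_{k+1})\ge0$ for every finite feasible sequence with $z_0=x_0$;
- to be *cyclically antimonotone on* $U\subseteq X$ if its sum along every cycle in $U$ is nonnegative.

Condition (C1) of [3] asks that the first property hold at every point.

## 3 Necessary and sufficient conditions for solvability

### 3.1 The scalar case

Let $f:X\times X\to\mathbb R$ and let $\mu:X\to\mathbb R$ be continuous. We denote by (GQEP) the problem (QEP) with

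$$F(x,y)=f(x,y)+\mu(y)-\mu(x).$$

For a feasible sequence $z_0,\dots,z_N$, put $S_0=0$ and $S_k=\sum_{j<k}f(z_j,z_{j+1})$. We call the sequence an *escape from* $z_0$ if $S_N<0$, and we call $\max_k S_k$ its *height*. The *depth* $H_f(x)\in[0,+\infty]$ is the infimum of the heights of the escapes from $x$. Thus $H_f(x)=+\infty$ if and only if (C0) holds at $x$.

**Theorem 1.** Let $f$ be bounded and upper semicontinuous, and let $c\in(0,+\infty]$. The following statements are equivalent:

a. (GQEP) has a solution for every continuous $\mu$ with $\operatorname{osc}\mu<c$;

b. there exists $x_0$ with $H_f(x_0)\ge c$;

c. there exists $x_0$ from which (TDM) succeeds for every continuous $\mu$ with $\operatorname{osc}\mu<c$.

*Proof.* b. ⇒ c. Along a run from $x_0$ we have $S_k+\mu(z_k)-\mu(x_0)\le0$, hence $S_k\le\operatorname{osc}\mu<c$. If some $S_N$ were negative, we would have an escape of height less than $c$. Therefore all $S_N$ are nonnegative, the sums of $F$ are at least $-\operatorname{osc}\mu$, and Lemma 2 applies.

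The implication c. ⇒ a. is clear.

a. ⇒ b. Suppose that $H_f(x)<c$ for every $x$. For continuous $h$, set

$$Th(x)=\inf_{y\in D(x)}\big(f(x,y)+h(y)\big).$$

This function is bounded, and it is upper semicontinuous by Lemma 1.

Fix $x$ and an escape $z_0=x,\dots,z_N$ of height less than $c$. Put $a_k=-S_k-(k+1)\eta$, with $\eta>0$ so small that $a_N>0$ and $a_k>-c$ for all $k$. Note that

$$a_0<0,\qquad a_k=f(z_k,z_{k+1})+a_{k+1}+\eta .$$

We define continuous functions $h_N,\dots,h_0$ with $h_k(z_k)\le a_k$, starting from $h_N\equiv0$. Given $h_{k+1}$, we have $Th_{k+1}(z_k)<a_k$, so $Th_{k+1}<a_k$ near $z_k$. Consequently, for $L_k$ large enough,

$$h_k:=a_k+L_k\,d(\cdot,z_k)>Th_{k+1}\quad\text{on } X. \tag{1}$$

The open set $\{h_0<0\}$ contains $x$. Choose finitely many points $x$ whose sets cover $X$, and let $\mu$ be the minimum of all the functions $h_k$ associated with these points. Then $\mu$ is continuous and $-c<\mu<0$, so $\operatorname{osc}\mu<c$.

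At any $x'\in X$ we have $\mu(x')=h_k(x')$ for one of these functions, with $k<N$ since $\mu(x')<0$. From $\mu\le h_{k+1}$ and (1),

$$T\mu(x')\le Th_{k+1}(x')<h_k(x')=\mu(x').$$

Thus $x'$ is not a solution, and a. fails. □

Taking $c=+\infty$, we obtain the converse of the basic result in [3].

**Corollary 1.** Let $f$ be bounded and upper semicontinuous. Then (GQEP) is solvable for every continuous $\mu$ if and only if $f$ satisfies (C1) at some point. This holds if and only if $f$ satisfies (C0) at some point.

*Proof.* (C0) implies (C1), which gives solvability by Lemma 2. Solvability gives (C0) at some point by Theorem 1. □

Theorem 1 also measures the robustness of a given problem. Applying it with $F$ in place of $f$, and noting that constants added to $\mu$ are irrelevant, we get

$$\inf\{\|\nu\|_\infty:\ \nu \text{ continuous, (GQEP) for }\mu+\nu\text{ has no solution}\}=\tfrac12\sup_{x\in X}H_F(x). \tag{2}$$

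### 3.2 The vector case

The minimum of finitely many functions, which was the key to the previous proof, has no useful analogue for vector functions. We will instead need enough room in the sets $D(x)$.

**Definition 2.** The map $D$ is *resolvable* if, for every $r>0$ and $q\in\mathbb N$, there are pairwise disjoint closed sets $V_1,\dots,V_q\subseteq X$ such that

$$V_a\cap D(x)\cap B(y,r)\ne\emptyset\qquad\forall a,\quad\forall x\in X,\quad\forall y\in D(x).$$

**Lemma 3.** The map $D$ is resolvable in each of the following cases:

a. $X$ is a compact subset of a normed space, and every $D(x)$ is star-shaped with respect to $x$ and different from $\{x\}$;

b. $X$ has no isolated points, and for every $r>0$ there is $r'>0$ such that each set $D(x)\cap B(y,r)$, with $y\in D(x)$, contains a ball of $X$ of radius $r'$.

*Proof.* a. The function $x\mapsto\sup_{y\in D(x)}\|y-x\|$ is positive and lower semicontinuous, so it is bounded below by some $s_0>0$. Put $s=\min\{r,s_0\}/4$.

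For $y\in D(x)$, the set $D(x)\cap B(y,r)$ contains a segment of length $s$. If $\|y-x\|\ge s$, take the final part of $[x,y]$. Otherwise take a segment of length $s$ in $D(x)$ issuing from $x$.

Let $\{\ell_j\}$ be a sequence of linear functionals of norm at most one separating the points of $X$, and put $\psi=\sum_j2^{-j}\ell_j^2$. Then

$$\psi(u)+\psi(v)-2\psi\Big(\frac{u+v}2\Big)=\frac12\sum_j2^{-j}\ell_j(u-v)^2 .$$

By compactness, the right-hand side is at least some $2\kappa>0$ for $u,v\in X$ with $\|u-v\|\ge s$. Hence $\psi/\kappa$ maps each segment of length $s$ in $X$ onto an interval of length at least one. The sets $V_a=\{x\in X:\ \psi(x)/\kappa\in a/q+\mathbb Z\}$ have the required property.

b. Cover $X$ by finitely many balls of radius $r'/2$. Each of them is infinite, so we can choose $q$ disjoint finite sets meeting all of them. Every ball of radius $r'$ contains one of the balls of the cover. □

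Case a. covers convex values, as well as unilateral deviations under a shared convex constraint, provided that $D(x)\neq\{x\}$. Case b. covers $D\equiv X$ on any compact metric space without isolated points.

It is convenient to treat a more general problem first. Let $G\subseteq X\times X\times\mathbb R^m$ be open, and put $G(x,y)=\{v:(x,y,v)\in G\}$. We regard $G(x,y)$ as the set of changes in $\mu$ that make the move from $x$ to $y$ an improvement. It need not be convex or a cone. For continuous $\mu:X\to\mathbb R^m$, consider the problem

$$\text{find } x\in X:\quad \mu(y)-\mu(x)\notin G(x,y)\quad\forall y\in D(x). \tag{P}$$

This is (QEP) for the bifunction

$$F(x,y)=-\min\big\{1,\ \operatorname{dist}\big(\mu(y)-\mu(x),\ \mathbb R^m\setminus G(x,y)\big)\big\}. \tag{3}$$

For $0\le\delta<1$, we have $F(x,y)<-\delta$ exactly when $\overline B(\mu(y)-\mu(x),\delta)\subseteq G(x,y)$. Since $G$ is open, $F$ is upper semicontinuous.

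A *chain from* $x$ is a feasible sequence $z_0=x,\dots,z_N$, $N\ge1$, together with vectors $v_k\in G(z_k,z_{k+1})$. Its *resultant* is $v_0+\dots+v_{N-1}$. We write $|\cdot|$ for the Euclidean norm.

**Theorem 2.** Suppose that $D$ is resolvable and $G$ is open. The following statements are equivalent:

a. (P) has a solution for every continuous $\mu:X\to\mathbb R^m$;

b. there exist $x_0\in X$ and a unit vector $\lambda$ such that $\langle\lambda,s\rangle\le0$ for the resultant $s$ of every chain from $x_0$;

c. there exists $x_0$ from which (TDM), applied to (3), succeeds for every continuous $\mu$.

We split the proof of a. ⇒ b. into two lemmas. The first one builds a strategy that improves forever using a bounded memory variable $w$.

**Lemma 4.** If statement b. of Theorem 2 fails, there is a compact set $Z\subseteq X\times\mathbb R^m$ such that:

i. $X\times\{0\}\subseteq Z$, and $(x,tw)\in Z$ whenever $(x,w)\in Z$ and $t\in[0,1]$;

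ii. for every $(x,w)\in Z$ there are $y\in D(x)$ and $w'$ with $w'-w\in G(x,y)$ and $(y,w')\in\operatorname{int}Z$.

*Proof.* For each $x$ and each unit vector $\lambda$, choose a chain $(z_k,v_k)$ from $x$, with $N$ steps, whose resultant $s$ satisfies $\langle\lambda,s\rangle>0$. Put $A_N=X$. Going backwards, use Lemma 1 to choose a closed neighbourhood $A_k$ of $z_k$ such that

$$\forall x'\in A_k\quad\exists\, y\in D(x')\cap\operatorname{int}A_{k+1}:\quad v_k\in G(x',y). \tag{4}$$

The open sets $\operatorname{int}A_0\times\{\lambda':\langle\lambda',s\rangle>\langle\lambda,s\rangle/2\}$ cover the product of $X$ with the unit sphere. Take a finite subcover, indexed by $j$, with data $N_j$, $A_k^j$, $v_k^j$, and put

$$s^j_k=v^j_k+\dots+v^j_{N_j-1},\qquad s^j_{N_j}=0 .$$

There is $\varepsilon>0$ such that, for every $x$ and every unit $\lambda$, some $j$ satisfies $x\in A^j_0$ and $\langle\lambda,s_0^j\rangle>\varepsilon$. Set

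$$L=\max_{j,k}|s_k^j|,\qquad R=L+\varepsilon+L^2/\varepsilon,\qquad \eta=\frac{\varepsilon}{2\max_jN_j}.$$

We claim that

$$\forall x\in X,\ \forall w \text{ with } |w|\le R,\quad\exists j:\quad x\in A_0^j,\quad|w+s_0^j|\le R-\varepsilon/2. \tag{5}$$

If $|w|\le R-L-\varepsilon/2$, any $j$ with $x\in A_0^j$ will do. Otherwise $t=|w|>\varepsilon/2+L^2/\varepsilon$, and we choose $j$ for $\lambda=-w/t$. Then

$$|w+s_0^j|^2\le t^2-2\varepsilon t+L^2\le(t-\varepsilon/2)^2,$$

which proves (5).

Now define

$$Z=\bigcup_j\bigcup_{k=0}^{N_j}A_k^j\times\overline B\big(-s_k^j,\ R-(N_j-k)\eta\big).$$

This set is compact. The pieces with $k=N_j$ equal $X\times\overline B(0,R)$. All the radii are at least $R-\varepsilon/2>L$, so all the balls contain the origin. This gives i.

By (5), every $(x,w)\in Z$ lies in a piece with $k<N_j$. Take $y$ as in (4) and $w'=w+v_k^j$. Then

$$|w'+s^j_{k+1}|=|w+s^j_k|<R-(N_j-k-1)\eta,$$

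so $(y,w')$ is interior to the next piece. This gives ii. □

The second lemma turns the memory into a function of the state.

**Lemma 5.** Suppose that $D$ is resolvable and that a compact set $Z$ satisfies i. and ii. of Lemma 4. Then there is a continuous $\mu$ for which (P) has no solution.

*Proof.* We give $X\times\mathbb R^m$ the maximum of the two distances. We first show that there is $\rho>0$ with the following property:

(∗) for every $(x,w)\in Z$ there are $y\in D(x)$ and $w'$ such that all $(\tilde y,\tilde w)\in B((y,w'),\rho)$ satisfy $(\tilde y,\tilde w)\in Z$ and $\tilde w-w\in G(x,\tilde y)$.

For $p\in Z$, let $y_p$ and $w'_p$ be given by ii. Since $G$ is open, there is $\rho_p>0$ such that both conclusions hold for all $(x,w)\in B(p,\rho_p)$ and all $(\tilde y,\tilde w)\in B((y_p,w_p'),2\rho_p)$. The points $(x,w)\in B(p,\rho_p)$ for which $D(x)$ meets $B(y_p,\rho_p)$ form a neighbourhood of $p$. Finitely many such neighbourhoods cover $Z$. Then (∗) holds with $\rho$ the least of the corresponding $\rho_p$, taking $y\in D(x)\cap B(y_p,\rho_p)$ and $w'=w'_p$.

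Choose $w_1,\dots,w_q$ such that the balls $B(w_a,\rho/2)$ cover the projection of $Z$ on $\mathbb R^m$. Take $V_1,\dots,V_q$ from Definition 2 with $r=\rho/2$. By Tietze's theorem there is a continuous $\nu:X\to\mathbb R^m$ with $\nu=w_a$ on $V_a$. Put

$$\theta(p)=\min\Big\{1,\ \frac2\rho\operatorname{dist}\big(p,(X\times\mathbb R^m)\setminus Z\big)\Big\},\qquad \mu(x)=\theta(x,\nu(x))\,\nu(x).$$

The function $\mu$ is continuous, and its graph lies in $Z$. Indeed, if $(x,\nu(x))\in Z$ this follows from i., and otherwise $\mu(x)=0$.

Fix $x\in X$ and apply (∗) to $(x,\mu(x))$, obtaining $y$ and $w'$. Choose $a$ with $|w_a-w'|<\rho/2$, and then $\tilde y\in V_a\cap D(x)\cap B(y,\rho/2)$. The ball $B((\tilde y,w_a),\rho/2)$ is contained in $B((y,w'),\rho)\subseteq Z$. Hence $\theta(\tilde y,w_a)=1$ and $\mu(\tilde y)=w_a$. By (∗),

$$\mu(\tilde y)-\mu(x)\in G(x,\tilde y),$$

so $x$ is not a solution. □

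*Proof of Theorem 2.* Lemmas 4 and 5 give a. ⇒ b., and c. ⇒ a. is clear.

Assume b., and consider a run from $x_0$. Let $t_k$ be the threshold in force at the $k$-th move; necessarily $t_k<1$. Then

$$v_k=\mu(z_{k+1})-\mu(z_k)+t_k\lambda\in G(z_k,z_{k+1}).$$

These vectors form a chain from $x_0$, so

$$\sum_{k<N}t_k\le\langle\lambda,\mu(x_0)-\mu(z_N)\rangle\le\operatorname{osc}\langle\lambda,\mu\rangle .$$

Thus every stage is finite, and Lemma 2 gives c. □

We now return to the vector problem of [3]. We write $u\ll v$ if $u_i<v_i$ for all $i$, $\mathbf 1=(1,\dots,1)$, and $\Lambda=\{\lambda\in\mathbb R^m_+:\sum_i\lambda_i=1\}$. Given $f:X\times X\to\mathbb R^m$, let (VQEP) be the problem (QEP) with

$$F(x,y)=\max_{i}\big(f_i(x,y)+\mu_i(y)-\mu_i(x)\big). \tag{6}$$

Its solutions are the weak ones: no $y\in D(x)$ satisfies $f(x,y)+\mu(y)-\mu(x)\ll0$.

**Theorem 3.** Suppose that the following assumptions hold:

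i. $f:X\times X\to\mathbb R^m$ is continuous;

ii. $D$ is resolvable, or $m=1$.

Then the following statements are equivalent:

a. (VQEP) has a solution for every continuous $\mu:X\to\mathbb R^m$;

b. for some $\lambda\in\Lambda$, the bifunction $\langle\lambda,f\rangle$ satisfies (C0) at some point;

c. for some $\lambda\in\Lambda$, the bifunction $\langle\lambda,f\rangle$ satisfies (C1) at some point;

d. there exists $x_0$ from which (TDM), applied to (6), succeeds for every continuous $\mu$.

*Proof.* The implications b. ⇒ c. and d. ⇒ a. are clear. Since

$$F(x,y)\ge\langle\lambda,f(x,y)\rangle+\langle\lambda,\mu(y)-\mu(x)\rangle, \tag{7}$$

Lemma 2 gives c. ⇒ d.

For $m=1$, the implication a. ⇒ b. is in Corollary 1. For resolvable $D$, apply Theorem 2 with $G(x,y)=\{v: v+f(x,y)\ll0\}$, obtaining $x_0$ and $\lambda$. The components of a resultant can be decreased at will, so $\lambda\in\mathbb R^m_+$, and we may rescale it into $\Lambda$. Letting each $v_k$ tend to $-f(z_k,z_{k+1})$, we get (C0) for $\langle\lambda,f\rangle$ at $x_0$. □

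Unsolvability is stable under small perturbations. Therefore it suffices in a. to test a dense family of functions $\mu$, such as the Lipschitz functions or, for $X\subseteq\mathbb R^n$, the polynomial maps.

When the constraints allow one to travel through $X$, the condition reduces to a test on cycles and the starting point becomes irrelevant.

**Corollary 2.** In addition to i. and ii. of Theorem 3, suppose that for some $M$ any point can be joined to any other by a feasible sequence of at most $M$ steps. Then (VQEP) is solvable for every continuous $\mu$ if and only if no feasible cycle satisfies $\sum_kf(z_k,z_{k+1})\ll0$. In this case (TDM) succeeds from every point, for every continuous $\mu$.

*Proof.* Such a cycle can be reached from any point and repeated, so it contradicts statement c. of Theorem 3.

Suppose there is no such cycle. Then no convex combination of sums along feasible cycles is $\ll0$. Otherwise we could take rational weights, traverse each cycle a large number of times proportional to its weight, and connect the cycles at bounded cost.

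By separation, there is $\lambda\in\Lambda$ such that $\langle\lambda,f\rangle$ has a nonnegative sum along every feasible cycle. Any finite feasible sequence can be closed in at most $M$ steps, so its sum is at least $-M\|\langle\lambda,f\rangle\|_\infty$. Now use (7) and Lemma 2. □

If exact solutions may fail to exist, we can identify the best accuracy that can be guaranteed.

**Corollary 3.** Under i. and ii. of Theorem 3, with $F$ as in (6),

$$\sup_{\mu}\ \min_{x\in X}\ \sup_{y\in D(x)}\big(-F(x,y)\big)=\min_{\lambda\in\Lambda,\ x_0\in X}\ \sup\Big(-\frac1N\sum_{k<N}\langle\lambda,f(z_k,z_{k+1})\rangle\Big).$$

The first supremum is over continuous $\mu$, and the last one is over all feasible sequences $z_0=x_0,\dots,z_N$ with $N\ge1$.

*Proof.* Both minima are attained, because the functions being minimized are lower semicontinuous by repeated use of Lemma 1. For $\delta\in\mathbb R$, the left-hand side is at most $\delta$ exactly when statement a. of Theorem 3 holds for $f+\delta\mathbf 1$. The right-hand side is at most $\delta$ exactly when statement b. holds for $f+\delta\mathbf 1$. □

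The space of outcomes need not be finite-dimensional.

**Corollary 4.** Let $Y$ be a normed space and $K\ne Y$ a convex cone with nonempty interior. Let $f:X\times X\to Y$ be continuous and $D$ resolvable. The following statements are equivalent:

a. for every continuous $\mu:X\to Y$ there is $x$ with $f(x,y)+\mu(y)-\mu(x)\notin-\operatorname{int}K$ for all $y\in D(x)$;

b. for some nonzero $\lambda\in Y^*$, nonnegative on $K$, the bifunction $\lambda\circ f$ satisfies (C0) at some point.

*Proof.* Such a functional is positive on $\operatorname{int}K$, so b. ⇒ a. follows from Corollary 1.

Suppose that b. fails. Fix $e\in\operatorname{int}K$ and put $G(x,y)=-f(x,y)-\operatorname{int}K$. The set $Q$ of the $\lambda\in Y^*$ that are nonnegative on $K$ and satisfy $\lambda(e)=1$ is nonempty and weak\* compact.

For each $(x,\lambda)\in X\times Q$ there is a chain from $x$, with $v_k=-f(z_k,z_{k+1})-\eta e$ and $\eta>0$ small, whose resultant $s$ has $\lambda(s)>0$. As in (4), the same vectors $v_k$ serve for all nearby pairs. So finitely many vectors serve for all pairs. Let $Y_0$ be the span of these vectors and $e$.

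Let $\lambda_0\ne0$ be a linear functional on $Y_0$, and let $x\in X$. We distinguish two cases.

- If $\lambda_0\geq 0$ on $K\cap Y_0$, it extends to a positive multiple of an element of $Q$, by the Krein–Rutman extension theorem [17, V.5.4]. Hence some chain from $x$ with vectors in $Y_0$ has $\lambda_0(s)>0$.
- If $\lambda_0(u)<0$ for some $u\in K\cap Y_0$, we obtain such a chain from any chain with vectors in $Y_0$, replacing $v_0$ by $v_0-tu$ with $t$ large.

Thus statement b. of Theorem 2 fails for the sets $G(x,y)\cap Y_0$. That theorem provides a continuous $\mu:X\to Y_0$ without solutions. □

Neither resolvability nor compactness can simply be dropped.

**Example 1.** Let $X=\{0,1,2\}$, $D\equiv X$ and $m=2$. Let $f$ be symmetric and zero on the diagonal, with

$$f(0,1)=(-2,1),\qquad f(0,2)=(1,-2),\qquad f(1,2)=(3,3).$$

If (VQEP) had no solution for some $\mu$, following improving moves would give a cycle without repeated points and with sum $\ll0$. But the nontrivial cycles of this kind have sums $(-4,2)$, $(2,-4)$, $(6,6)$ and $(2,2)$. So (VQEP) is always solvable.

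On the other hand, the cycle $0,1,0,2,0$ has sum $(-2,-2)$, so no weighted sum satisfies (C1) at any point. If each point of $X$ is replaced by an interval, keeping the values of $f$ and allowing all moves, Corollary 2 shows that solvability for all $\mu$ is lost.

**Example 2.** Let $X=\mathbb N$, $D(n)=\{n,n+1\}$ and $f(x,y)=g(y)-g(x)$, where $g(n)=(-1)^nn$. Then (C1) fails at every point. Yet (GQEP) is solvable for every $\mu$ bounded from below, since $g+\mu$ cannot be strictly decreasing.

## 4 Generic solvability

One could hope that solutions still exist for many functions $\mu$ when the above conditions fail. Let $\Sigma$ be the set of continuous $\mu$ for which the problem is solvable. It is closed in the uniform norm, so it either has interior points or is nowhere dense.

We say that *short moves are feasible* if there is $\rho_0>0$ such that $y\in D(x)$ whenever $d(x,y)\le\rho_0$.

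**Theorem 4.** Suppose that the following assumptions hold:

i. $f:X\times X\to\mathbb R$ is bounded and upper semicontinuous, and $f(x,x)=0$ for all $x$;

ii. short moves are feasible.

Then $\Sigma$ has interior points if and only if $f$ is cyclically antimonotone on some nonempty open set.

*Proof.* Let $f$ be cyclically antimonotone on an open set $U$, and fix $x_0\in U$. Take a continuous $\mu_0$ with $\mu_0(x_0)=0$ and $\mu_0=2\|f\|_\infty+2$ outside $U$. Let $\|\mu-\mu_0\|_\infty<1$, and consider a run from $x_0$.

As long as the run stays in $U$, we have $S_k\ge-f(z_k,x_0)\ge-\|f\|_\infty$. At a first point $z_k\notin U$ we would have $S_k\ge-2\|f\|_\infty$, and so $S_k+\mu(z_k)-\mu(x_0)>0$. This is impossible along a run. Hence the run stays in $U$, and $\mu\in\Sigma$ by Lemma 2.

Conversely, suppose that every nonempty open set contains a cycle with negative sum. Fix $\mu$, $x$ and $\varepsilon>0$. Choose an open neighbourhood $U$ of $x$, of diameter at most $\rho_0$, on which $F(x,\cdot)<\varepsilon$. Take a negative cycle in $U$; its sums for $f$ and for $F$ coincide.

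If we start this cycle at a point where the partial sums of $F$ are maximal and repeat it, all partial sums are nonpositive and they tend to $-\infty$. Moving first from $x$ to that point, we get an escape for $F$ of height at most $\varepsilon$. Thus $H_F\equiv0$, and by (2) $\mu$ is not an interior point of $\Sigma$. □

**Theorem 5.** Suppose that the following assumptions hold:

i. $X\subseteq\mathbb R^n$ is compact and convex, with more than one point;

ii. $f$ is a $C^1$ map from a neighbourhood of $X\times X$ to $\mathbb R^m$, and $f(x,x)=0$ for all $x\in X$;

iii. short moves are feasible.

Then the set $\Sigma$ for (VQEP) has interior points if and only if, for some $\lambda\in\Lambda$, the bifunction $\langle\lambda,f\rangle$ is cyclically antimonotone on a nonempty relatively open subset of $X$.

*Proof.* By (7), a solution of the scalar problem for $\langle\lambda,f\rangle$ and $\langle\lambda,\mu\rangle$ solves (VQEP). So sufficiency follows from Theorem 4.

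Suppose that the condition fails. Fix a continuous $\mu_0$ and $\varepsilon>0$, and put $\tilde f(x,y)=f(x,y)+\mu_0(y)-\mu_0(x)$. Let $L$ be such that $|f_i(x,y)|\le L|y-x|$ for all $i$. Cover $X$ by finitely many sets $U=X\cap B(o,r)$, $o\in X$. We take $r$ so small that $2r\le\rho_0$ and $4Lr+\operatorname{osc}_U\mu_{0,i}\le\varepsilon$ for all $i$.

*Step 1: a negative cycle with small excursions in each $U$.* For $y,z\in U$ and $h\in\mathbb N$, consider the loop that goes from $o$ to $y$ in $h$ equal steps, moves to $z$, and returns to $o$ in $h$ equal steps. Let $t_h(y,z)$ be the sum of $\tilde f$ along it, which equals the sum of $f$. Along any part of such a loop, each component of the sum of $\tilde f$ has absolute value at most $\varepsilon$.

By ii., $f(p,q)+f(q,p)=o(|p-q|)$ uniformly. Hence, for every cycle $y_0,\dots,y_N$ in $U$,

$$\sum_kt_h(y_k,y_{k+1})\to\sum_kf(y_k,y_{k+1})\qquad\text{as } h\to\infty .$$

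So no $\lambda\in\Lambda$ is nonnegative on all the vectors $t_h(y,z)$. By separation and Carathéodory's theorem, there are $m+1$ loops, with sums $t^j$, and rational weights $p_j\ge0$ of total one, such that $\bar t=\sum_jp_jt^j\ll0$.

In round $k=1,2,\dots$, traverse loop $j$ exactly $\lfloor p_jk\rfloor-\lfloor p_j(k-1)\rfloor\in\{0,1\}$ times. This gives a periodic feasible sequence $\{y_k\}$ in $U$, of period $N$ say, whose sum over a period is $\ll0$.

The sum over $k$ consecutive complete rounds is $k\bar t+\sum_j\theta_jt^j$ with $|\theta_j|<1$, hence at most $(m+1)\varepsilon\mathbf 1$. The same bound holds for any part of one round. Therefore the sum of $\tilde f$ along any stretch of $\{y_k\}$ is at most $3(m+1)\varepsilon\mathbf 1$.

*Step 2: the perturbation.* Take $\eta>0$ so small that $N\eta\le\varepsilon$ and that $\tilde f+\eta\mathbf 1$ still has sum $\ll0$ over a period. Define, componentwise,

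$$a_k=\sup_{j\ge k}\ \sum_{i=k}^{j-1}\big(\tilde f(y_i,y_{i+1})+\eta\mathbf 1\big).$$

The sequence $\{a_k\}$ is $N$-periodic, and

$$0\le a_k\le(3m+4)\varepsilon\mathbf 1,\qquad \tilde f(y_k,y_{k+1})+a_{k+1}\ll a_k .$$

These strict inequalities survive small displacements of the points within $U$. We may thus assume that the points $y_0,\dots,y_{N-1}$ of all the sets $U$ are pairwise distinct. Choose pairwise disjoint balls $B_k\subseteq U$ around them such that $\tilde f(x,y_{k+1})+a_{k+1}\ll a_k$ for $x\in B_k$.

Put $R=(3m+6)\varepsilon$. Let $\nu$ be continuous, with $\nu(y_k)=a_k$, with $a_k\le\nu\le R\mathbf 1$ on $B_k$, and with $\nu=R\mathbf 1$ outside all the balls.

For $\mu=\mu_0+\nu$, a point of $B_k$ is improved by the feasible move to $y_{k+1}$. A point $x$ outside the balls lies in some $U$. It is improved by the move to the point $y_0$ of that set, because

$$\tilde f(x,y_0)+a_0\le(3m+5)\varepsilon\mathbf 1\ll R\mathbf 1 .$$

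Thus $\mu_0+\nu\notin\Sigma$. Since $0\le\nu\le R\mathbf 1$ and $\varepsilon$ is arbitrary, $\mu_0$ is not an interior point of $\Sigma$. □

## 5 Application to relative optimization problems

In the model of [14, 3], a system at state $x$ pays $c(x,y)$ to move to $y\in D(x)$. It knows the utility of $y$ only through an estimate

$$\varphi(x,y)=u(y)+b(x,y).$$

Here $u$ is the true utility and $b$ is the estimation error, with $b(x,x)=0$. We allow $m$ criteria, so these functions take values in $\mathbb R^m$. A state $x$ is an *equilibrium* if no $y\in D(x)$ satisfies

$$c(x,y)\ll\varphi(x,y)-\varphi(x,x).$$

This is (VQEP) with $f=c-b$ and $\mu=-u$. Theorem 5 of [3] imposes triangle inequalities on the expenses and on the errors separately. On compact spaces we can now say exactly what is needed.

**Theorem 6.** Suppose that the following assumptions hold:

i. $b$ and $c$ are continuous on $X\times X$;

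ii. $D$ is resolvable, or $m=1$.

Then an equilibrium exists for every continuous utility $u$ if and only if there are $x_0\in X$ and $\lambda\in\Lambda$ such that

$$\sum_{k<N}\langle\lambda,b(z_k,z_{k+1})\rangle\le\sum_{k<N}\langle\lambda,c(z_k,z_{k+1})\rangle$$

for every finite feasible sequence starting at $x_0$. In this case (TDM) succeeds from $x_0$, and it makes at most $\operatorname{osc}\langle\lambda,u\rangle/\delta_l$ moves before producing $x_l$.

*Proof.* The equivalence is Theorem 3. By (7), the sums of $F$ along a run from $x_0$ are at least $-\operatorname{osc}\langle\lambda,u\rangle$, so Lemma 2 applies. Each move made before $x_l$ contributes less than $-\delta_l$, which gives the bound. □

**Remark 1.** We add some comments on the scope of the results.

a. The weights $\lambda$ depend neither on the state nor on the utility. They are fixed exchange rates at which the accumulated overestimates never exceed the accumulated expenses.

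b. Statement b. of Theorem 2 is unchanged if each $G(x,y)$ is replaced by its convex hull. So, for resolvable $D$, solvability for all $\mu$ depends only on these convex hulls.

c. Let the criteria belong to $m$ agents, and let a move be accepted when all members of some winning coalition gain. In Theorem 2, $\lambda$ must then vanish on every agent who is missing from some winning coalition. Hence, for resolvable $D$ and continuous $b$ and $c$, no expenses can guarantee an equilibrium for all utilities unless some agent has a veto.

d. For $f_i(x,y)=\langle V_i(x),y-x\rangle$ with $V_i$ continuous, $\langle\lambda,f\rangle$ is cyclically antimonotone on an open convex set exactly when $\sum_i\lambda_iV_i$ is the gradient of a concave function there. This follows from Rockafellar's characterization of cyclically monotone maps [16, Theorem 24.8].

**Example 3.** Let $X$ be the closed unit disc, $D\equiv X$, and $Jx=(-x_2,x_1)$. First take $m=1$, with

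$$b(x,y)=\langle Jx,y-x\rangle,\qquad c(x,y)=\kappa|y-x| .$$

- If $\kappa\ge1$, then $c-b\ge0$ and an equilibrium exists for every continuous $u$.
- If $0<\kappa<1$, the sums of $c-b$ along regular polygons inscribed counterclockwise in the unit circle tend to $2\pi(\kappa-1)<0$. By Corollary 2, some utility has no equilibrium. Since $c-b\ge0$ near the origin, Theorem 4 shows that equilibria still exist for a nonempty open set of utilities.
- If $\kappa=0$, every counterclockwise triangle has a negative sum. By Theorem 4, the utilities admitting an equilibrium form a nowhere dense set.

Now take $m=2$ and $c=0$, with

$$b_1(x,y)=\langle Jx,y-x\rangle,\qquad b_2(x,y)=-(1+\tau x_1)\langle Jx,y-x\rangle .$$

For $\tau=0$, the weights $(\tfrac12,\tfrac12)$ give an equilibrium for every continuous $u$, although neither component of $f=-b$ satisfies (C1) at any point.

For $\tau\ne0$, the field $(\lambda_1-\lambda_2(1+\tau x_1))Jx$ has curl $2\lambda_1-\lambda_2(2+3\tau x_1)$. For no $\lambda\in\Lambda$ does this vanish on an open set. By Theorem 5 and Remark 1 d., a generic continuous utility then has no equilibrium, however small $|\tau|$ is.

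## References

[1] Bianchi, M., Kassay, G., Pini, R.: Existence of equilibria via Ekeland's principle, J. Math. Anal. Appl. 305, 502–512 (2005)

[2] Bianchi, M., Kassay, G., Pini, R.: Ekeland's principle for vector equilibrium problems, Nonlinear Anal. 66, 1454–1464 (2007)

[3] Bianchi, M., Konnov, I., Pini, R.: On a threshold descent method for quasi-equilibria, Optim. Lett. 17 (2023)

[4] Blackwell, D.: An analog of the minimax theorem for vector payoffs, Pacific J. Math. 6, 1–8 (1956)

[5] Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994)

[6] Bouyer, P., Fahrenberg, U., Larsen, K.G., Markey, N., Srba, J.: Infinite runs in weighted timed automata with energy constraints, in: FORMATS 2008, Lecture Notes in Comput. Sci. 5215, 33–47 (2008)

[7] Castellani, M., Giuli, M.: Ekeland's principle for cyclically antimonotone equilibrium problems, Nonlinear Anal. Real World Appl. 32, 213–228 (2016)

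[8] Chatterjee, K., Doyen, L., Henzinger, T.A., Raskin, J.-F.: Generalized mean-payoff and energy games, in: FSTTCS 2010, 505–516 (2010)

[9] Cotrina, J., Svensson, A.: Finite intersection property for bifunctions and existence for quasi-equilibrium problems, arXiv:2002.04769 (2020)

[10] Cotrina, J., Théra, M., Zúñiga, J.: An existence result for quasi-equilibrium problems via Ekeland's variational principle, J. Optim. Theory Appl. 187, 336–355 (2020)

[11] Gopalakrishnan, R., Marden, J.R., Wierman, A.: Potential games are necessary to ensure pure Nash equilibria in cost sharing games, Math. Oper. Res. 39, 1252–1296 (2014)

[12] Hajek, B.: Cooling schedules for optimal annealing, Math. Oper. Res. 13, 311–329 (1988)

[13] Khanh, P.Q., Quan, N.H.: Versions of the Weierstrass theorem for bifunctions and solution existence in optimization, SIAM J. Optim. 29, 1502–1523 (2019)

[14] Konnov, I.V.: A general class of relative optimization problems, Math. Methods Oper. Res. 93, 501–520 (2021)

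[15] Kukushkin, N.S.: Nash equilibrium in compact-continuous games with a potential, Internat. J. Game Theory 40, 387–392 (2011)

[16] Rockafellar, R.T.: Convex Analysis, Princeton University Press, Princeton (1970)

[17] Schaefer, H.H.: Topological Vector Spaces, Springer, New York (1971)

[18] Zavidovique, M.: Strict sub-solutions and Mañé potential in discrete weak KAM theory, Comment. Math. Helv. 87, 1–39 (2012)
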